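\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MON}{\textsc{MidOrNearest}}
\newcommand{\SM}{\textsc{SpreadMedian}}
\newcommand{\RM}{\textsc{RankOrMean}}

\title{Tight Bounds on the Equitability of Pareto Efficient\\
Mechanisms for Locating a Facility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strategy proof mechanisms that locate one facility on $[0,1]$ and
approximate the complemented Gini index of utilities. The best ratio
previously claimed is $6/5$. We give a randomized mechanism with ratio $8/7$
for any number of agents. It is anonymous, strategy proof in expectation and
ex post Pareto efficient. For every even number of agents, no mechanism with
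the last two properties does better. We also settle the worst case ratio of
deterministic mechanisms. The $6/5$ guarantee claimed for \MON\ fails with
five agents, but we prove that a different median mechanism attains $6/5$
for any number of agents. When that number is even, this is optimal among
all deterministic strategy proof mechanisms.
\end{abstract}

\section{Introduction}

When a group shares one facility, some of its members usually end up nearer
to it than others. A planner may wish to keep this inequality small. But she
must ask the agents where they are, and they will lie if it helps them. How
much equitability must she give up to obtain honest answers?

Walsh \cite{walsh25} made this question precise. He showed that no strategy
proof mechanism has a bounded approximation ratio for the Gini index $G$ of
the utilities, and proposed approximating $1-G$ instead. His main positive
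result for one facility states that the \MON\ mechanism has ratio $6/5$, and
that this is optimal among deterministic, anonymous, Pareto efficient and
strategy proof mechanisms. For randomized mechanisms he gave a lower bound
of $8/7$, while the randomized mechanism he analysed has ratio at least
$4/3$. It was left open whether randomization helps at all.

We show that it does. Our main result is a {\bf randomized mechanism with
ratio $8/7$ for any number of agents} (Theorem~\ref{thm:main}). It is
strategy proof in expectation and only returns Pareto efficient locations.
Among such mechanisms, {\bf this ratio is optimal} for every even number of
agents. If inefficient locations are allowed, the lower bound that we can
justify is $9/8$ (Theorem~\ref{thm:randlb}).

We also correct the deterministic result. \MON\ does not have ratio $6/5$:
its worst case ratio is $(1+\sqrt2)/2$. We give a {\bf deterministic
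mechanism that does have ratio $6/5$} for any number of agents
(Theorem~\ref{thm:det}). The matching lower bound, for an even number of
agents, needs neither anonymity nor efficiency.

The difficulty in both cases is that a bound on the Gini index of the
outcome is not enough. On some profiles every location is inequitable, so we
must compare with the optimum, which has no simple form. We make this
comparison with an inequality that charges any growth in utility differences
to the pairs of agents that the optimal location separates.

\section{Facility Location}

There are $n$ agents at $x_1\le\dots\le x_n$ in $[0,1]$. A facility at
$y\in[0,1]$ gives agent $i$ utility $u_i=1-|x_i-y|$. We write
\[
M(y)=\frac1n\sum_i u_i,\qquad
D(y)=\frac1{2n^2}\sum_{i,j}|u_i-u_j|,\qquad
G(y)=\frac{D(y)}{M(y)} .
\]
So $G(y)$ is the Gini index of utilities, and $1-G(y)$ is the
\emph{complemented Gini index}. If all agents coincide, we take $G=0$
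everywhere.

A mechanism maps the reported locations to a location $Y$, which may be
random. It is \emph{strategy proof} iff no agent can reduce her expected
distance to $Y$ by misreporting, whatever the others report. It is
\emph{anonymous} iff it ignores the names of the agents. It is (ex post)
\emph{Pareto efficient} iff $Y\in[x_1,x_n]$ with probability one. It
\emph{$\alpha$-approximates} the complemented Gini index iff
$\max_y(1-G(y))\le\alpha\,\E[1-G(Y)]$ on every profile. As in
\cite{walsh25}, the index is computed for each realized location and then
averaged.

Returning the median of the $n$ reports and $n-1$ fixed \emph{phantoms} is
anonymous, Pareto efficient and strategy proof \cite{moulin}. \MON\ is the
mechanism of this kind with every phantom at $1/2$. We write $a\vee b$ for a
maximum, $a\wedge b$ for a minimum, and $a^+$ for $a\vee0$.

\section{Bounding the Gini Index}

We begin with a standard bound for utilities in a limited range.

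\begin{lemma}\label{lem:range}
If every utility at $y$ is at least $a>0$, then
$G(y)\le(1-\sqrt a)/(1+\sqrt a)$.
\end{lemma}
\begin{proof}
Let $S(v)$ be the fraction of agents with utility above $v$. Then
$M=\int_0^1S$. Also $M-D=\int_0^1S^2$, as both sides are the average of
$u_i\wedge u_j$. Put $c=2\sqrt a/(1+\sqrt a)$. Since $S=1$ on $[0,a)$ and
$S^2-cS\ge-c^2/4$, we get $M-D-cM\ge a(1-c)-(1-a)c^2/4=0$.
\end{proof}

In proving upper bounds we assume that the agents do not all coincide. Then
$G$ is continuous, and we fix a location $z$ that minimizes it. Let $Q(t)$
be the fraction of agents strictly to the right of $t$. This is
nonincreasing and right continuous, and is zero for $t\ge1$. Throughout the
paper,
\[
q=Q(z),\quad p=1-q,\quad \sigma=p-q,\quad g=G(z),\quad \ell=1-z,\quad
N=(1-g)M(z).
\]
Note that $2pq=(1-\sigma^2)/2$, and that $g\le G(1/2)<1/5$ by
Lemma~\ref{lem:range}. The \emph{loss} at $y$ is
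\[
L(y)=1-\frac{1-G(y)}{1-g},\qquad\text{so that}\qquad
0\le L(y)\le G(y)\le g+L(y).
\]
A ratio of $6/5$ means an expected loss of at most $1/6$, and a ratio of
$8/7$ means an expected loss of at most $1/8$. The next lemma is our
{\bf main tool}.

\begin{lemma}\label{lem:move}
For $y\ge z$,
\begin{gather}
D(y)-D(z)\le 2p\int_z^yQ-2p\int_{2z}^{2y}Q,\qquad
M(z)-M(y)=\int_z^y(1-2Q),\label{eq:DM}\\
N L(y)\le\int_z^y\big[2pQ(t)+G(y)(1-2Q(t))\big]dt-2p\int_{2z}^{2y}Q .
\label{eq:right}
\end{gather}
For $y\le z$, with $P=1-Q$,
\begin{equation}\label{eq:left}
N L(y)\le\int_y^z\big[2qP(t)+G(y)(1-2P(t))\big]dt .
\end{equation}
Moreover $Q(2z)\le1/2$, and if $p\le1/2$ then $Q(2z)\le q/2$.
\end{lemma}
\begin{proof}
With the facility at $t$, the utilities of agents at $x\le x'$ differ by
$(x'-x)\wedge|2t-x-x'|$. If $x'\le z$ or $z<x$, this difference is largest
at $t=z$. Suppose instead that $x\le z<x'$. For $t>z$, the difference has
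slope $-2$ before $(x+x')/2$, slope $2$ from there to $x'$, and slope $0$
afterwards. As $x\ge0$, the slope is at most
$2\cdot\mathbf 1[x'>t]-4\cdot\mathbf 1[x'>2t]$. Summing over these pairs and
integrating gives the bound on $D$. The formula for $M$ holds because $M$
has slope $2Q-1$. Now \eqref{eq:right} follows from the identity
\[
NL(y)=M(z)(G(y)-g)=D(y)-D(z)+G(y)\big(M(z)-M(y)\big).
\]
When $t$ moves left from $z$, the difference for a pair $x\le z<x'$ grows at
rate at most $2\cdot\mathbf 1[x\le t]$. This gives \eqref{eq:left} in the
same way.

The last claim is clear if $z\ge1/2$ or $p>1/2$. Otherwise, divide
\eqref{eq:right} by $y-z$ and let $y$ decrease to $z$. This gives
$0\le2p(q-2Q(2z))+g\sigma$, where $\sigma\le0$. If $p=0$, then $g=0$ and all
agents are to the right of $z$, so they coincide. Hence $p>0$ and
$Q(2z)\le q/2$.
\end{proof}

We also need to bound $N$ from below. Let $e(v)=v(2-v)$ and
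$\Phi=\int_{2z}^{\infty}e(Q(t))\,dt$.

\begin{lemma}\label{lem:N}
We have $N\ge\ell-\Phi$. If $z\le1/2$, then also
$N\ge\ell-\Phi+g^2\ell-g(1+g)\Phi$.
\end{lemma}
\begin{proof}
Take $S$ as in Lemma~\ref{lem:range}, with the facility at $z$. Only agents
to the right of $2z$ have utility below $\ell$, so $S(v)=1-Q(1+z-v)$ for
almost all $v<\ell$. Put $F=\int_{2z}^\infty Q$, $S_1=\int_\ell^1S$ and
$S_2=\int_\ell^1S^2$. Then $M(z)=\ell-F+S_1$ and $N=\ell-\Phi+S_2$, which
proves the first bound. From $N=(1-g)M(z)$ and $F\ge\Phi/2$ we get
\[
S_1\ge(1-g)S_1=g\ell-\Phi+S_2+(1-g)F\ge g\ell-(1+g)\Phi/2 .
\]
Since $S^2\ge2gS-g^2$ and $z\le\ell$, it follows that
$S_2\ge2gS_1-g^2z\ge g^2\ell-g(1+g)\Phi$.
\end{proof}

\section{Deterministic Mechanisms}

Theorem~4 of \cite{walsh25} states that \MON\ has ratio
$(n^2+n)/(n^2+1)\le6/5$. Its proof takes the least equitable outcome to have
just one agent of utility $1$. Larger groups can be worse.

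\begin{theorem}\label{thm:mon}
With five agents, the approximation ratio of \MON\ is at least
$35/29>6/5$. Its supremum over all $n$ is $(1+\sqrt2)/2$ ($\approx1.207$).
\end{theorem}
\begin{proof}
Put a fraction $v\in(0,1)$ of the agents at $1/2$ and the rest at $0$. The
mechanism returns $1/2$, where $G=v(1-v)/(1+v)$, while $G(1/4)=0$. The ratio
is $35/29$ for $v=2/5$, and tends to $(1+\sqrt2)/2$ as $v\to\sqrt2-1$. The
mechanism always gives every agent utility at least $1/2$, so
Lemma~\ref{lem:range} gives the matching upper bound.
\end{proof}

The remedy is to {\bf lean slightly towards the majority}. The \SM\
mechanism returns the median of the reports and the phantoms
$\frac38+\frac j{4n}$ for $j=1,\dots,n-1$.

\begin{theorem}\label{thm:det}
\SM\ is anonymous, Pareto efficient and strategy proof. For every $n$, it
$6/5$-approximates the complemented Gini index of utilities.
\end{theorem}
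\begin{proof}
Only the ratio needs proof. Let $y$ be the outcome. If $y\notin[3/8,5/8]$,
then all agents lie between $y$ and the nearer end of $[0,1]$. Their
utilities are at least $5/8$, so $L(y)\le G(y)<1/6$ by
Lemma~\ref{lem:range}. Hence let $y\in[3/8,5/8]$, where the same lemma gives
$G(y)<1/4$.

Suppose that $L(y)>1/6$. By symmetry we may take $z<y$. Put
$\gamma=1/6+5g/6$. Then $\gamma<G(y)<1/4$, and so $g<1/10$. At least $n$ of
the reports and phantoms are at or to the right of $y$, and at most $nq$ of
these are reports. Therefore $y\le3/8+q/4$. Equivalently,
\[
\tfrac12+\tfrac\sigma6\le\lambda,\qquad\text{where }
\lambda=\tfrac{7-8y}6\in[\tfrac13,\tfrac23].
\]
Let $b=y\wedge2z$, $c=y\vee2z$ and $k=b-z$. We have $D(y)>\gamma M(y)$ and
$D(z)-\gamma M(z)=-N/6$. So \eqref{eq:DM} gives
\begin{equation}\label{eq:det1}
\frac N6<\int_z^b\big[2pQ+\gamma(1-2Q)\big]+\gamma\int_b^y(1-2Q)
-2p\int_c^{2y}Q .
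\end{equation}
Let $f\le1/2$ be the average of $Q$ on $[c,1+z]$. As $y\le2/3$, we have
$c+2k\le2y\wedge(1+z)$. Since $Q$ is nonincreasing, the last integral in
\eqref{eq:det1} is at least $2kf$.

Let $\iota=1$ if $\sigma>0$, and $\iota=0$ otherwise. On $(z,b)$ we have
$f\le Q\le q$, and we claim that
\[
2pQ+\gamma(1-2Q)-4pf\le\lambda(1-2f)+\iota\,(g^2/2-2f/3).
\]
There are three cases. If $p<\gamma$, the left side decreases in $Q$, and so
is at most $\gamma(1-2f)$. In the other two cases it is at most
$2pq+\gamma\sigma-4pf$. If $\gamma\le p\le1/2$, the claim follows from
$2pq+\gamma\sigma\le\lambda\wedge2p$. If $p>1/2$, it follows from
$2pq+\gamma\sigma\le\lambda+g^2/2$ and $4pf\ge2\lambda f+2f/3$.

On $(b,y)$ we have $f\le Q\le1/2$. Put $X=\int_b^y(Q-f)\ge0$. The middle
term of \eqref{eq:det1} is then at most $(y-b)(1-2f)/4-X/2$. Next,
$\lambda k+(y-b)/4\le\ell/6$. Indeed, both sides are linear in $z$ on
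$[0,y/2]$ and on $[y/2,y]$. The inequality is clear at $z=0$ and $z=y$, and
at $z=y/2$ it reads $(2y-1)^2\ge0$. Altogether,
\begin{equation}\label{eq:det2}
N/6<\ell(1-2f)/6-X/2+\iota k\,(g^2/2-2f/3).
\end{equation}

On the other hand, $\Phi\le2\int_{2z}^{1+z}Q=2(f\ell+X)$. If $\iota=0$, then
\eqref{eq:det2} contradicts $N\ge\ell-\Phi$. If $\iota=1$, then
$\lambda>1/2$, so $z<y<1/2$ and $\theta=3k/\ell\le1$. Averaging the two
bounds of Lemma~\ref{lem:N} with weights $1-\theta$ and $\theta$ gives
$N\ge\ell-\Phi+\theta(g^2\ell-\Phi/9)$. Hence
\[
N/6\ge\ell(1-2f)/6-10X/27+k\,(g^2/2-f/9),
\]
which again contradicts \eqref{eq:det2}.
\end{proof}

Walsh's lower bound \cite[Theorem~5]{walsh25} assumes anonymity and Pareto
efficiency. A standard argument removes both assumptions.

\begin{theorem}\label{thm:detlb}
For even $n$, no deterministic strategy proof mechanism has approximation
ratio below $6/5$.
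\end{theorem}
\begin{proof}
Put half the agents at $0$ and half at $1$. By symmetry, suppose the outcome
is $y\le1/2$. Move the agents at $0$ to $y$ one at a time. The outcome stays
at $y$, since otherwise the agent who just moved would gain by reporting
$0$. Half the utilities are now $1$ and half are $y$, so
$G(y)=\frac{1-y}{2(1+y)}\ge\frac16$. The midpoint of the two groups has Gini
index $0$.
\end{proof}

\section{Randomized Mechanisms}

We now {\bf beat every deterministic mechanism} in the worst case. Define
the increasing function
\[
\beta(v)=\begin{cases}
11v/8 & 0\le v\le5/16,\\
5/16+3v/8 & 5/16\le v\le11/16,\\
1-11(1-v)/8 & 11/16\le v\le1 .
\end{cases}
\]
It satisfies $\beta(1-v)=1-\beta(v)$ and $\beta(v)\le11v/8$. Let $a_i$ be
the point of $[1/3,2/3]$ nearest to $x_i$. Let $R$ be the random location
that equals $a_i$ with probability $w_i=\beta(i/n)-\beta((i-1)/n)$, and let
$\mu=\E R$. The \emph{basic lottery} returns $R$ or $\mu$, each with
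probability $1/2$.

The \RM\ mechanism returns $x_n$ if $x_n<1/3$, returns $x_1$ if $x_1>2/3$,
and otherwise uses the basic lottery.

Mixing a weighted draw with its mean is due to Feldman and Wilf \cite{fw}.
Truncation to $[1/3,2/3]$ is due to Walsh \cite{walsh24}, and for two agents
the basic lottery is his truncated left, right or midpoint mechanism. What
is new is the choice of weights and the analysis.

\begin{theorem}\label{thm:sp}
\RM\ is anonymous, Pareto efficient and strategy proof.
\end{theorem}
\begin{proof}
Anonymity is clear. Whenever the basic lottery is used, every $a_i$ lies in
$[x_1,x_n]$, so the mechanism is Pareto efficient.

Consider first the basic lottery alone, and slide one agent's report away
from her true location. Except at finitely many points, at most one $a_i$ is
moving. It equals her report, so it moves away from her. Her expected
distance to $R$ then grows at rate $w_i$, and her distance to $\mu$ falls at
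rate at most $w_i$. So the basic lottery is strategy proof.

For $n=1$ the mechanism returns the report. For $n\ge2$, the first exception
matters to an agent only if the largest other report $c$ is below $1/3$. All
the outcomes she can reach then lie in $[c,1]$. If her location $x$ is below
$1/3$, the truth gives $c\vee x$, which is the best of these. If $x\ge1/3$,
the truth gives the basic lottery. Triggering the exception gives a location
to the left of $1/3$, which is worse for her than the basic lottery on the
same false report. The second exception is symmetric.
\end{proof}

To bound the ratio, we integrate Lemma~\ref{lem:move} against the
distribution of $R$. We first collect the inequalities needed under the
integral. Let $\Gamma=13/48$. By Lemma~\ref{lem:range},
$G(y)\le2-\sqrt3<\Gamma$ on $[1/3,2/3]$. Define
\[
\kappa=2pq+\Gamma\sigma^+,\qquad m=\tfrac14\vee\beta(q)\kappa,\qquad
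\rho(v)=\begin{cases}\kappa& p\ge\Gamma,\\
\kappa\vee\big(2pv+\Gamma(1-2v)\big)& p<\Gamma.\end{cases}
\]
The function $\rho$ is nonincreasing.

\begin{lemma}\label{lem:rate}
For any $p\in[0,1]$ and $v\in[0,q]$:
\begin{itemize}
\item[(a)] $2pv+\gamma(1-2v)\le\rho(v)$ for all $\gamma\in[0,\Gamma]$.
\item[(b)] $2pq\le\kappa\le2p\wedge0.54$. If $\rho(v)>\kappa$, then $v<1/2$
and $\rho(v)\le\Gamma$.
\item[(c)] $\beta(v)\rho(v)\le m\le0.26$. If $\sigma\le-1/3$ or
$\sigma\ge1/6$, then $m=1/4$. If $-1/3<\sigma\le0$, then
$m=\beta(q)\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
The expression in (a) is linear in $\gamma$, and is nondecreasing in $v$
when $p\ge\Gamma$. This gives (a). Part (b) follows from the definitions and
$\kappa\le(1+\Gamma^2)/2$.

The first inequality in (c) follows from (b). If $\sigma\ge0$, then
$\beta(q)\le\frac12-\frac{3\sigma}{16}$ and
$\kappa=\frac12+\frac{3\sigma}{16}+\sigma(\frac1{12}-\frac\sigma2)$. So
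$\beta(q)\kappa\le\frac14+\frac\sigma2(\frac1{12}-\frac\sigma2)^+$. If
$\sigma=-r\le0$ and $q\le11/16$, then
\[
\beta(q)\kappa=\tfrac14(1-r^2)(1+\tfrac{3r}8)
=\tfrac14+\tfrac1{32}r(1-3r)(3+r)\le\tfrac14+\tfrac9{1024}.
\]
If $q>11/16$, the inequality of arithmetic and geometric means gives
\[
\beta(q)\kappa=\tfrac{16}{19}\cdot\tfrac{19p}8(1-p)(1-\tfrac{11p}8)
\le\tfrac{16}{19}\cdot\tfrac8{27}<\tfrac14 .
\]
These three estimates prove the rest of (c).
\end{proof}

Let $\varepsilon=1/10$ if $-1/3<\sigma\le0$, and $\varepsilon=0$ otherwise.
Let $U(v)=\Gamma(1-2v)+v/4$, which is decreasing.

\begin{lemma}\label{lem:point}
Let $0\le f\le v\le q$ and $f\le1/2$. Then
\begin{equation}\label{eq:near}
\beta(v)(\rho(v)-2pf)\le\tfrac m2\,(2-e(f)).
\end{equation}
Put $T=\beta(v)(\rho(v)-2pf)-2pv+(e(v)+e(f))/8$. If also $v\le Q(2z)$, then
\begin{align}
\rho(v)/2+T+\varepsilon\,(\rho(v)/2-2pv)&\le5/16,\label{eq:far}\\
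U(v)+T&\le3/8.\label{eq:veryfar}
\end{align}
\end{lemma}
\begin{proof}
There are two cases. In the first, $\rho(v)>\kappa$. Then $\varepsilon=0$,
$\beta(v)\le1/2$ and $\rho(v)=2pv+\Gamma(1-2v)\le\Gamma$. The left side of
\eqref{eq:near} is at most $\Gamma/2<5/32$, and the right side is at least
$5/32$. The left side of \eqref{eq:far} is at most
$\rho(v)-2pv+v/2=\Gamma(1-2v)+v/2\le\Gamma$. We also note that
$\beta(v)\rho(v)-2pv\le\frac{11}8\Gamma v(1-2v)<\frac1{20}$.

In the second case, $\rho(v)=\kappa$. By Lemma~\ref{lem:rate}(b),
$0\le\kappa-2pf\le\kappa(1-f)$, which gives \eqref{eq:near}. Now let
$v\le Q(2z)$. We have
$\beta(v)(\kappa-2pf)\le\frac{11}8\kappa v-\frac{11}4pf^2$, and
\[
\tfrac18e(f)-\tfrac{11}4pf^2\le\omega,\qquad\text{where }
\omega=\tfrac3{32}\wedge\tfrac1{8+176p}.
\]
If $p>1/2$, the left side of \eqref{eq:far} is at most
$0.27+(\frac{11}8\cdot0.54-1+\frac14)v+\frac1{96}<\frac5{16}$. If
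$p\le1/2$, then $\kappa=2pq$, and $v\le q/2$ by Lemma~\ref{lem:move}. Using
the tangent $e(v)/8\le1/72+v/6$, the left side of \eqref{eq:far} is at most
\[
\tfrac{11}{10}p(q-2v)+\tfrac{11}4pqv+\tfrac v6+\tfrac1{72}+\omega
\le\max\big\{\tfrac{11}{10}pq,\ \tfrac{11}8pq^2+\tfrac q{12}\big\}
+\tfrac1{72}+\omega,
\]
by linearity in $v$. For $p$ in $[0,\frac1{10}]$, $[\frac1{10},\frac15]$ and
$[\frac15,\frac12]$, bounding each term separately shows that the maximum is
at most $0.195$, $0.251$ and $0.275$ respectively. On the same intervals,
$\omega$ is at most $0.094$, $0.04$ and $0.0232$. Each total is below
$5/16$, which proves \eqref{eq:far}. Again
$\beta(v)\rho(v)-2pv<\frac1{20}$, because $\frac{11}8\kappa-2p$ is negative
for $p>1/2$ and equals $p(3-11p)/4\le9/176$ otherwise, while $v\le1/2$.

In both cases, therefore,
\[
U(v)+T\le U(v)+\tfrac1{20}+\tfrac14e(v)
=\Gamma+\tfrac1{20}+\tfrac{5v}{24}-\tfrac{v^2}4
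\le\tfrac{13}{48}+\tfrac1{20}+\tfrac{25}{576}<\tfrac38 . \qedhere
\]
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For every $n$, \RM\ $8/7$-approximates the complemented Gini index of
utilities in expectation ($\approx1.143$).
\end{theorem}
\begin{proof}
If $x_n<1/3$, the basic lottery would return $1/3$. Moving the facility from
there to $x_n$ leaves $D$ unchanged and increases $M$. The case $x_1>2/3$ is
symmetric. So it suffices to prove, on every profile, that
\begin{equation}\label{eq:goal}
\E L(R)+L(\mu)\le1/4 .
\end{equation}
The lottery commutes with reflection, so we may assume $z\le1/2$. For
$t\in[1/3,2/3)$ we have $\Pr[R>t]=\beta(Q(t))$. Put $b=z\vee\frac13$. In
integrals over $t\in[b,2/3]$ we write $v=Q(t)$ and $f=Q(t+b)$. These satisfy
$f\le v\le q$ and $f\le Q(2z)\le1/2$. For $y\in[b,2/3]$, define
\[
K(y)=\int_z^y\rho(Q(t))\,dt-2p\int_{2z}^{y+b}Q .
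\]
By \eqref{eq:right} and Lemma~\ref{lem:rate}(a), $NL(y)\le K(y)$. The slope
$\rho(v)-2pf$ of $K$ is nondecreasing, so $K$ is convex. Also
\begin{equation}\label{eq:EK}
\E K(R\vee b)=K(b)+\int_b^{2/3}\beta(v)(\rho(v)-2pf)\,dt .
\end{equation}

\medskip\noindent{\bf Step 1: the case $z<1/6$.}
Here $b=1/3$, and $Q\le1/2$ from $2z$ onwards. So \eqref{eq:right} gives,
for $y\in[1/3,2/3]$,
\[
NL(y)\le\int_z^{2z}\rho(Q)+\Gamma\int_{2z}^{1/3}(1-2Q)
-2p\int_{1/3}^{2/3}Q+K(y)-K(b).
\]
We use Jensen's inequality $K(\mu)\le\E K(R)$, equation \eqref{eq:EK}, and
$\Phi=\int_{2z}^{1/3}e(Q)+\int_{1/3}^{2/3}(e(v)+e(f))\,dt$. They give
\begin{align*}
\tfrac N2\big(\E L(R)+L(\mu)\big)+\tfrac\Phi8
&\le\int_z^{2z}\rho(Q)+\int_{2z}^{1/3}U(Q)+\int_{1/3}^{2/3}T\,dt\\
&\le\int_{1/3}^{2/3}\Big[6z\big(\tfrac12\rho(v)+T\big)
+(1-6z)\big(U(v)+T\big)\Big]dt\ \le\ \frac\ell8 .
\end{align*}
The second inequality holds because $\rho(Q(t))$ and $U(Q(t))$ are
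nondecreasing in $t$. The third uses \eqref{eq:far}, whose $\varepsilon$
term is nonnegative, and \eqref{eq:veryfar}. As $N\ge\ell-\Phi$, this proves
\eqref{eq:goal}.

\medskip\noindent{\bf Step 2: the loss to the right of $z$.}
From now on $1/6\le z\le1/2$. Put $d=(1/3-z)^+$ and $s=(z-1/3)^+$. Split
$[b,2/3]$ at $2z\wedge\frac23$ into a \emph{near} part, of length $H$,
followed by a \emph{far} part, of length $2d$. Then
\[
\ell=2H+5d+s,\qquad
\Phi=\int_{\rm far}e(v)\,dt+\int_b^{2/3}e(f)\,dt,\qquad
K(b)\le\int_{\rm far}\big(\tfrac12\rho(v)-2pv\big)dt,
\]
where the last bound uses $\rho(Q(t/2))\le\rho(Q(t))$. Let
\[
N_0=\ell-\Phi,\qquad N_1=\ell-\tfrac16d-\tfrac43\Phi .
\]
Since $\Phi\le\frac34(1-2z)$, we have $N\ge N_0\ge N_1\ge z-d/6>0$. On the
far part, \eqref{eq:far} and $m\ge1/4$ give
\[
(1+\varepsilon)\big(\tfrac12\rho(v)-2pv\big)+\beta(v)(\rho(v)-2pf)
\le\tfrac m2\big(\tfrac52-e(v)-e(f)\big).
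\]
Integrating this over the far part, and \eqref{eq:near} over the near part,
yields
\begin{equation}\label{eq:budget}
\E K(R\vee b)+\varepsilon K(b)\le\tfrac m2(N_0-s).
\end{equation}

Suppose for the rest of this step that $\mu\ge b$, and write
$\beta_0=\beta(q)$. We construct a convex function $\xi\ge0$ on $[b,2/3]$,
with $\xi(b)=0$ if $z\ge1/3$, and numbers $N_*\in\{N_0,N_1\}$ and $\eta>0$.
With $\bar\xi=\E\,\xi(R\vee b)$, they will satisfy
\begin{align}
\bar\xi+\varepsilon\xi(b)&\le1-s/N_*,\label{eq:xi1}\\
\E L(R\vee b)+L(\mu)&\le\tfrac14
-\eta\,\big[2-\bar\xi-\xi(\mu)-2\varepsilon\xi(b)\big].\label{eq:xi2}
\end{align}
Any such convex function has $\xi(\mu)\le\bar\xi$. For $z\le1/3$ this is
Jensen's inequality. For $z>1/3$ we use in addition that $\xi$ is
nondecreasing and $\mu\le\E(R\vee b)$. There are three cases. We write
$h=y-z$.

\smallskip\noindent\emph{Case A: $\sigma\le-1/3$ or $\sigma\ge1/6$.}
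Here $m=1/4$ and $\varepsilon=0$. Take $N_*=N_0$, $\xi=8K/N_0$ and
$\eta=1/8$. Then \eqref{eq:xi1} is \eqref{eq:budget}, and \eqref{eq:xi2}
follows from $L\le\xi/8$.

\smallskip\noindent\emph{Case B: $\sigma=-r$ with $0\le r<1/3$.}
Here $\beta_0=\frac12+\frac{3r}{16}$ and
$m=\beta_0\kappa=\frac14(1-r^2)(1+\frac{3r}8)$. Take $N_*=N_0$ and
$\xi=2K/(mN_0)$, so that \eqref{eq:xi1} is again \eqref{eq:budget}. As
$p>\Gamma$, the integrand in \eqref{eq:right} is at most
$\kappa-rG(y)\le\kappa-rL(y)$. Hence $(N+rh)L(y)\le K(y)$. Since
$h\ge K(y)/\kappa$,
\[
L(y)\le\varphi(\xi(y)),\qquad\text{where }
\varphi(x)=\frac{mx}{2+r\beta_0x}.
\]
The function $\varphi$ is concave. Take
$\eta=\varphi'(1/\beta_0)=2m/(2+r)^2\ge9/98$. The variable $R\vee b$ has
mass at least $1-\beta_0$ at $b$. On exactly $1-\beta_0$ of this mass, bound
$\varphi$ by its tangent at $0$. On all remaining mass, use its tangent at
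$1/\beta_0$. As
$(1-\beta_0)(\varphi'(0)-\eta)\le\frac12\cdot\frac{13}{36}\eta
\le2\varepsilon\eta$, we obtain
\[
\E L(R\vee b)\le\frac m{2+r}-\eta(1-\bar\xi)+2\varepsilon\eta\,\xi(b).
\]
Also $\xi(\mu)\le1$ and $\varphi'(1)\ge\eta$, so the tangent at $1$ gives
\[
L(\mu)\le\frac m{2+r/2}-\eta(1-\xi(\mu)).
\]
Adding these proves \eqref{eq:xi2}, because
\[
\frac m{2+r}+\frac m{2+r/2}\le m\Big(1-\frac{3r}8+\frac{5r^2}{32}\Big)
\le\frac{(1-r^2)(1+r^2)}4\le\frac14 .
\]

\smallskip\noindent\emph{Case C: $0<\sigma<1/6$.}
Here $\varepsilon=0$ and
$\beta_0=\frac12-\frac{3\sigma}{16}\in[\frac{15}{32},\frac12]$. Define the
convex function $K_1(y)=h/2-\int_{2z}^{y+b}Q$. Take $N_*=N_1$,
$\xi=4K_1/(\beta_0N_1)$ and $\eta=\beta_0/4>9/98$.

We have $K_1(b)=\int_{\rm far}(\frac14-v)\,dt$, and $K_1$ has slope
$\frac12-f$. On the near part,
$\beta(v)(\frac12-f)\le\frac{\beta_0}4(2-\frac43e(f))$. On the far part,
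where $f\le v\le1/2$,
\[
\tfrac14-v+\beta(v)(\tfrac12-f)+\tfrac{\beta_0}3(e(v)+e(f))
\le\tfrac14+\tfrac v{48}+\tfrac f3-\tfrac{11}8f^2
\le\tfrac14+\tfrac1{96}+\tfrac2{99}<\tfrac{29}{48}\beta_0 .
\]
Integrating gives
$\E K_1(R\vee b)\le\frac{\beta_0}4(2H+\frac{29}6d-\frac43\Phi)
=\frac{\beta_0}4(N_1-s)$, which is \eqref{eq:xi1}.

Put $\kappa_1=2pq+\sigma g$, so that $0<\kappa_1\le p\wedge\frac{1+g^2}2$.
The integrand in \eqref{eq:right} is at most
$2pq+\sigma G(y)\le\kappa_1+\sigma L(y)$. Hence
\[
(N-\sigma h)L(y)\le2\kappa_1K_1(y).
\]
Suppose that $y-b\le\theta(\frac23-b)$ with $\theta\in[0,1]$. Then
$h\le d+\theta(1-b)/2$. Lemma~\ref{lem:N} and $g<1/5$ give
$N\ge(1+g^2)(\ell-\frac65\Phi)$. Using $\ell=1-b+d$ and
$\frac43(1-\frac{\sigma\theta}2)\ge\frac65$, we get
\[
\frac{N-\sigma h}{1+g^2}
\ge\big(1-\tfrac{\sigma\theta}2\big)(1-b)+\tfrac56d-\tfrac65\Phi
\ge\big(1-\tfrac{\sigma\theta}2\big)N_1>0 .
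\]
It follows that $K_1(y)\ge0$ and
$L(y)\le\frac{\beta_0}{2(2-\sigma\theta)}\,\xi(y)$. We may take $\theta=1$
for every $y$. For $y=\mu$ we may take $\theta=\beta_0$, because
$\mu-b\le\E(R-b)^+\le\beta_0(\frac23-b)$. Both resulting coefficients are at
least $\eta$. Their sum satisfies
\[
\frac{\beta_0}{2(2-\sigma)}+\frac{\beta_0}{2(2-\sigma\beta_0)}\le\frac14 .
\]
Indeed, on clearing denominators this becomes
$2\beta_0(2\beta_0+\sigma)\ge1$, that is,
$(1-\frac{3\sigma}8)(1+\frac{5\sigma}8)\ge1$. Since
$\xi(\mu)\le\bar\xi\le1$, we obtain \eqref{eq:xi2}.

\smallskip
If $z\le1/3$, then $R\vee b=R$ and $\mu\ge b$. The bracket in
\eqref{eq:xi2} is nonnegative by \eqref{eq:xi1}, so \eqref{eq:goal} holds.

\medskip\noindent{\bf Step 3: the loss to the left of $z$.}
It remains to treat $1/3<z\le1/2$, where $b=z$, $d=0$ and $H=1/3-s$. Put
$A=\E(R-z)^+$ and $B=\E(z-R)^+$. Then $\mu-z=A-B$, $A\le\beta(q)H$ and
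$B\le s$.

Let $\tilde\rho$ be $\rho$ with $p$ and $q$ exchanged. For $y\in[1/3,z]$,
let $\tilde K(y)=\int_y^z\tilde\rho(P(t))\,dt$. This function is convex and
vanishes at $z$. By \eqref{eq:left} and Lemma~\ref{lem:rate}, we have
$NL(y)\le\tilde K(y)$ and
\begin{equation}\label{eq:W}
W:=\E\tilde K(R\wedge z)=\int_{1/3}^z\beta(P)\tilde\rho(P)
\le0.26\,s\wedge0.54\,B .
\end{equation}
Since $L(z)=0$, it follows that $\E L(R)\le\E L(R\vee z)+W/N$. There are two
cases.

In the first case $\mu\ge z$, so Step~2 applies. If $B=0$, then $W=0$ and we
are done. Otherwise $A\ge B>0$, and convexity gives
$\xi(\mu)\le(1-B/A)\,\xi(z+A)\le(1-B/A)\,\bar\xi$. Since $\Phi\le3H/4$, we
have $N_*-s\ge2H-\frac43\Phi\ge H$. By \eqref{eq:xi1} and \eqref{eq:W}, the
bracket in \eqref{eq:xi2} is therefore at least
\[
2-\Big(2-\frac BA\Big)\Big(1-\frac s{N_*}\Big)
=\frac{2s+(N_*-s)B/A}{N_*}
\ge\frac{2s+B/\beta_0}N
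\ge\frac WN\Big(\frac2{0.26}+\frac1{0.54\,\beta_0}\Big).
\]
In Case~A, the last factor exceeds $9$ and $\eta=1/8$. In Cases~B and~C we
have $\beta_0\le9/16$, so the factor exceeds $10.9$, and $\eta\ge9/98$. In
every case $\eta$ times the bracket is at least $W/N$. This proves
\eqref{eq:goal}.

In the second case $\mu<z$, so $A<B$. Convexity gives
$\tilde K(\mu)\le(1-A/B)W$. Put $V=\E K(R\vee z)$. By \eqref{eq:EK} and
Lemma~\ref{lem:rate}, $0\le V\le0.54A\wedge0.26H$. Hence
\begin{align*}
\tfrac N2\big(\E L(R)+L(\mu)\big)
&\le\tfrac12V+\big(1-\tfrac A{2B}\big)W\le\tfrac12V+0.26s-0.13A\\
&\le0.26s+0.26V\le0.26s+0.0676\,(\tfrac13-s).
\end{align*}
For $0\le s\le1/6$ this is less than $\frac18(\frac5{12}+\frac s2)$. Finally
$N\ge\ell-\frac34(1-2z)=\frac5{12}+\frac s2$, so \eqref{eq:goal} holds here
too.
\end{proof}

The ratio $8/7$ is the lower bound stated in Theorem~10 of \cite{walsh25}.
That theorem does not assume Pareto efficiency, but its proof evaluates the
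Gini index only at locations between the two agents. We therefore repeat
Walsh's argument, for any even $n$, and record what it gives with and
without this assumption.

\begin{theorem}\label{thm:randlb}
For even $n$, every randomized mechanism that is strategy proof and Pareto
efficient has approximation ratio at least $8/7$. Without Pareto efficiency,
the ratio is at least $9/8$.
\end{theorem}
\begin{proof}
Put half the agents at $1/3$ and half at $2/3$. One group has expected
distance at least $1/6$ from the facility, and by symmetry we suppose it is
the first. Move its members to $0$ one at a time. By strategy proofness, no
move decreases $\E|Y-1/3|$, so this remains at least $1/6$.

On the final profile $G(1/3)=0$. Write $t=|y-1/3|$. For $y\in[0,2/3]$ we
have $G(y)=3t/4$, so a Pareto efficient mechanism has $\E G(Y)\ge1/8$. For
$y>2/3$ we have $G(y)=\frac1{6(1-t)}\ge2t/3$, so any strategy proof
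mechanism has $\E G(Y)\ge1/9$.
\end{proof}

\section{Related Work}

Moulin \cite{moulin} introduced median mechanisms with phantoms. Procaccia
and Tennenholtz \cite{pt} began the study of approximation by strategy proof
facility location mechanisms. They proposed the left, right or midpoint
mechanism (\textsc{Lrm}), and the profile changes in our two lower bounds
follow the pattern of theirs. The closest work to ours is that of Walsh
\cite{walsh25}, from which we take the model, the objective and the
constants in the lower bounds. We know of no later improvement to his
ratios.

Both of our mechanisms are built from known parts. Feldman and Wilf
\cite{fw} define a family of strategy proof ``parameterized boomerang''
mechanisms, and use it to approximate the sum of squared distances. Our
basic lottery belongs to this family. Walsh \cite{walsh24,walshpred}
truncates \textsc{Lrm} to $[1/3,2/3]$ in order to approximate the minimum
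utility. Phantoms spaced evenly over all of $[0,1]$ give the uniform phantom
mechanism, which Aziz {\it et al.} \cite{aziz} study for its proportional
fairness. \SM\ compresses these phantoms into the middle quarter of the
interval.

Other measures of inequality have also been considered for strategic agents.
Cai {\it et al.} \cite{cai} study the largest difference between two agents'
distances. Ding {\it et al.} \cite{ding} study the largest ratio between two
agents' utilities. Guo and Zhou \cite{guo} study inequity between given
groups of agents. The first two measures depend only on the best and worst
off agents, whereas the Gini index depends on how many agents are at each
level of utility.

\section{Conclusions}

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}\hline
 & stated in \cite{walsh25} & proved here\\ \hline
1 facility, deterministic & & \\ \hline
lower bound & $6/5$ (anonymous, efficient) & $6/5$\\
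\MON & $6/5$ & $(1+\sqrt2)/2$\\
\SM & -- & $\mathbf{6/5}$\\ \hline
1 facility, randomized & & \\ \hline
lower bound, Pareto efficient & $8/7$ & $8/7$\\
lower bound, unrestricted & $8/7$ & $9/8$\\
\textsc{Lrm} & $[4/3,2]$ & --\\
\RM & -- & $\mathbf{8/7}$\\ \hline
\end{tabular}
\caption{Approximation ratios of strategy proof mechanisms for the
complemented Gini index of utilities, in the worst case over the number of
agents.}
\label{tab:summary}
\end{table}

We have determined the worst case equitability of strategy proof and Pareto
efficient mechanisms for one facility on an interval. The optimal ratio is
$6/5$ for deterministic mechanisms and $8/7$ for randomized ones
(Table~\ref{tab:summary}). In both cases two agents already force the worst
ratio. Our mechanisms hold this ratio for larger groups by moving the
facility at a suitable rate towards the majority.

Several questions remain. We have not determined the optimal ratios for a
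fixed odd number of agents. For randomized mechanisms that may return
inefficient locations, we only know that the optimal ratio lies in
$[9/8,8/7]$. It would also be useful to have an analogue of
Lemma~\ref{lem:move} for two or more facilities.

\end{document}
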